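# COMPOUND LIKELIHOOD RATIO TEST AND A WASSERSTEIN DETECTION BOUNDARY FOR NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $X\sim N(\theta,I_n)$ with a deterministic vector of means, and let $f_\theta$ be the average marginal density of the coordinates. We consider testing $\theta\in\Theta_0$, where $\Theta_0$ is invariant under permutations. When the null and alternative means are $O(\sqrt{\log n})$, we show that detectability is governed by the quadratic Wasserstein distance, and not by the Hellinger distance as it is for i.i.d. means. Let $d_n^2=\inf_{\vartheta\in\Theta_0}nW_2^2(f_\theta,f_\vartheta)$. If $d_n^2\le n^{-\epsilon}$ for a fixed $\epsilon>0$, every permutation invariant test is asymptotically powerless. If $d_n^2\ge C(\log n)^2$, a new compound version of the generalized likelihood ratio test has full power asymptotically. At a fixed level, its power is also at least that of any invariant test of level $\exp\{-C(\log n)^2\}$, less $1/n$. The positive results extend to unbounded means at a cost proportional to the number of intervals of length $\sqrt{\log n}$ that they occupy, while the negative result fails without a restriction on the means. As applications, we obtain a sharp boundary for testing the number of strong signals and a Wasserstein convergence rate for the generalized maximum likelihood estimator.

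*Key words and phrases:* Compound decision, detection boundary, generalized maximum likelihood estimator, permanent, permutation mixture, Wasserstein distance.

## 1. Introduction

This paper concerns hypotheses about the empirical distribution of a deterministic vector of normal means. We observe $X\sim N(\theta,I_n)$ and test $H_0\colon\theta\in\Theta_0$, where $\Theta_0$ is invariant under permutations of the coordinates. The hypothesis may say that all means are zero, that at most $s$ of them are nonzero, or that the sorted vector takes a given value.

Jiang and Zhang (2016) treated such hypotheses with a generalized likelihood ratio test (GLRT) built on the generalized maximum likelihood estimator (GMLE, Kiefer and Wolfowitz (1956)). Their theory covers i.i.d. and deterministic means together, and its condition for full power is stated in terms of the Hellinger distance $d_H$ between average marginal densities. For the null $\theta=0$, they showed that the GLRT attains the detection boundary of Donoho and Jin (2004). See Cai and Wu (2014) for general sparse mixtures, and Jiang and Zhang (2019) and Zhang and Volgushev (2025) for the null behavior of the GLRT with i.i.d. observations.

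In the compound decision theory of Robbins (1951), the benchmark is the best invariant procedure for a statistician who knows the means up to their order. It is natural to ask what this oracle can detect under a general null, and whether a single test can keep up with it. For i.i.d. means, two priors can be separated if and only if $nd_H^2\to\infty$. For deterministic means this criterion is wrong. Put $n/2$ means at each of $\pm2\sqrt{\log n}$ and change one sign. Then $nd_H^2=O(1/n)$, yet the number of positive observations reveals the change with probability tending to one.

The oracle's likelihood is a mixture over $n!$ permutations. Comparisons of such mixtures with product measures go back to Hannan and Robbins (1955) and Greenshtein and Ritov (2009), and Weinstein (2021) described the oracle in general invariant problems. The closest work is that of Han and Niles-Weed (2024) and Liang and Han (2025). They bounded the $\chi^2$ divergence of a permutation mixture from its i.i.d. counterpart. It is $O(1)$ for bounded means, but can be a power of $n$ for means of order $\sqrt{\log n}$, which is the scale of sparse detection. Han and Niles-Weed also compared two permutation mixtures that differ in one coordinate. We know of no earlier criterion for separating two arbitrary permutation mixtures on this scale.

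We give such a criterion. For means of size $O(\sqrt{\log n})$, the detection boundary of every invariant hypothesis is located at $nW_2^2=n^{o(1)}$, where $W_2$ is the Wasserstein distance between average marginal densities. We also modify the denominator of the GLRT so that it attains this boundary and satisfies an oracle inequality against all invariant tests of a smaller level. In testing the number of nonzero means, the modified test detects an excess that is smaller by a power of $n$ than the Hellinger criterion requires.

Section 2 describes the model and the compound likelihood. Section 3 presents the test, the detection boundary and two applications. Section 4 concludes, and Section 5 contains the proofs.

## 2. The Compound Likelihood

Throughout, $n\ge3$ and $L=\log n$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $C$ and $c$ may change from line to line, and are universal unless we say otherwise.

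### 2.1. Deterministic means

For $x\in\mathbb R^n$, let $G_x$ be the empirical distribution of its coordinates and $x^\uparrow$ its increasing rearrangement. Write $f_G(y)=\int\varphi(y-u)dG(u)$ and $f_\theta=f_{G_\theta}$. A test $\psi\colon\mathbb R^n\to[0,1]$ is *invariant* if it is a symmetric function. Its power is then $E_\theta\psi=\int\psi p_\theta$, where

$$p_\theta(x)=\frac1{n!}\sum_{\pi}\prod_{i=1}^n\varphi(x_i-\theta_{\pi(i)})=\frac1{n!}\operatorname{per}\big(\varphi(x_i-\theta_j)\big)\tag{2.1}$$

and per denotes the permanent. Symmetrizing an arbitrary test preserves its level on $\Theta_0$ and averages its power over the permutations of $\theta$.

The *cells* are the intervals $[m\sqrt L,(m+1)\sqrt L)$, $m\in\mathbb Z$. Let $k(x)$ be the number of cells that contain a coordinate of $x$. If $\max_i|\theta_i|\le A\sqrt L$, then $k(\theta)\le2A+2$. If $G_\theta$ has a bounded weak $p$-th moment, as in Jiang and Zhang (2016), then $k(\theta)=O(n^{1/(1+p)})$.

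### 2.2. The GMLE and the compound likelihood

Given data $x$, a GMLE $\hat G$ maximizes $\ell(G)=\sum_i\log f_G(x_i)$ over all distributions. It satisfies (Lindsay (1995))

$$\frac1n\sum_{i=1}^n\frac{\varphi(x_i-u)}{f_{\hat G}(x_i)}\le1\ \text{ for all }u,\quad\text{with equality on the support of }\hat G.\tag{2.2}$$

The left side is strictly convex wherever $\min_i|x_i-u|>1$. Hence every support point of $\hat G$ is within distance one of an observation.

The function $\ell(G)$ allows the empirical distribution of the means to fluctuate around $G$. To remove this freedom, define the *compound log-likelihood*

$$\ell^c(G)=\inf_w\Big\{\sum_{i=1}^n\log\int\varphi(x_i-u)e^{w(u)}dG(u)-n\int w\,dG\Big\},\tag{2.3}$$

where $w$ ranges over bounded measurable functions. The choice $w=0$ gives $\ell^c(G)\le\ell(G)$. By (2.2) and Jensen's inequality, equality holds at $\hat G$, so the GMLE maximizes both functions. This is a form of the observation of Rigollet and Weed (2018), since $-\ell^c/n$ is an entropic transport cost. For $G=G_\theta$, (2.3) is evaluated by scaling the matrix in (2.1) to be doubly stochastic.

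**Theorem 1.** *For all $x,\theta\in\mathbb R^n$,*

$$0\le\log p_\theta(x)-\ell^c(G_\theta)\le C\{k(x)+k(\theta)\}L^2.$$

Anari et al. (2021) proved a bound of this kind for matrices of low nonnegative rank. We use ordinary rank, through the following lemma. The *pattern* of a vector is the list of the numbers of its coordinates in the cells.

**Lemma 1.** *Fix a pattern for $x$ and a pattern for $\theta$, and let $K=k(x)+k(\theta)$. There is a kernel $\tilde\varphi(y,u)=\sum_{l=1}^Jg_l(y)h_l(u)$, with bounded $g_l,h_l$ and $J\le24KL$, such that $0\le\tilde\varphi(y,u)\le(1+1/n)\varphi(y-u)$ and*

$$p_\theta(x)/8\le\tilde p_\theta(x)\equiv\operatorname{per}\big(\tilde\varphi(x_i,\theta_j)\big)/n!\le e\,p_\theta(x)$$

*for all $x$ and $\theta$ with these patterns.*

## 3. Compound Likelihood Ratio Test

Let $\Theta_0$ be nonempty and permutation invariant. The GLRT statistic and its compound version are

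$$\Lambda_n=\ell(\hat G)-\sup_{\vartheta\in\Theta_0}\ell(G_\vartheta),\qquad\Lambda_n^c=\ell(\hat G)-\sup_{\vartheta\in\Theta_0}\ell^c(G_\vartheta).\tag{3.1}$$

Always $\Lambda_n^c\ge\Lambda_n$. The two coincide when every null vector has equal coordinates, as in testing $\theta=0$ or homogeneity.

### 3.1. Significance level and oracle inequality

For $0<\alpha<1$ and $1\le k\le n$, let

$$\Delta=kL^{3/2}\sqrt{\log(n/\alpha)},\qquad q=\log(1/\alpha)+C_0\Delta.\tag{3.2}$$

The *compound GLRT* rejects $H_0$ when $\Lambda_n^c>q$.

**Theorem 2.** *There are universal constants $C_0$ and $C_1$ for which the following hold whenever $k(\vartheta)\le k$ for all $\vartheta\in\Theta_0$.*

(i) *For every $\vartheta\in\Theta_0$, $P_\vartheta\{\Lambda_n^c>q\}\le\alpha$.*

(ii) *For every $\theta$ with $k(\theta)\le k$ and every invariant test $\psi$ with $\sup_{\vartheta\in\Theta_0}E_\vartheta\psi\le\alpha e^{-C_1\Delta}$,*

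$$P_\theta\{\Lambda_n^c>q\}\ge E_\theta\psi-1/n.$$

The competitor $\psi$ may be designed for the particular alternative $\theta$. For fixed $k$ and $\alpha$, both $q$ and $\Delta$ are of order $(\log n)^2$. If $\log(1/\alpha)\gg k^2L^3$, the logarithms of the two levels are asymptotically equivalent. By (i), the exact critical value is at most $q$, so our power bounds also hold for the exactly calibrated test.

Part (ii) is in the spirit of Hoeffding (1965) and of the competitive analysis of profile maximum likelihood in Acharya et al. (2017). Those arguments count the values of a discrete sufficient statistic. The next lemma takes the place of counting.

**Lemma 2.** *Let $S$ be a union of $K$ cells and $\Theta\subset S^n$. There is a finite $\Theta^*\subset\Theta$ with $44|\Theta^*|\le\exp(CKL^2)$ such that*

$$\sup_{\theta\in\Theta}p_\theta(x)\le44\sum_{\theta\in\Theta^*}p_\theta(x),\qquad x\in S^n.$$

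### 3.2. The detection boundary

The Wasserstein distance $W_2$ between two distributions on the line is the $L_2(0,1)$ distance between their quantile functions. Define

$$d_n(\theta,\vartheta)=\sqrt n\,W_2(f_\theta,f_\vartheta),\qquad d_n(\theta,\Theta_0)=\inf_{\vartheta\in\Theta_0}d_n(\theta,\vartheta).\tag{3.3}$$

**Theorem 3.** *Suppose that $k(\theta)\le k$ and $k(\vartheta)\le k$ for all $\vartheta\in\Theta_0$. There is a universal constant $C_2$ such that $d_n^2(\theta,\Theta_0)\ge C_2q$ implies $P_\theta\{\Lambda_n^c>q\}\ge1-2/n$.*

Our main result is a converse.

**Theorem 4.** *Fix $A>0$ and $\epsilon>0$. If $\theta,\vartheta\in[-A\sqrt L,A\sqrt L]^n$ and $d_n^2(\theta,\vartheta)\le n^{-\epsilon}$, then*

$$\int|p_\theta-p_\vartheta|\le C(A,\epsilon)(\log n)^{-1/4}.$$

Thus the closeness of two one-dimensional densities forces the joint laws of all $n$ order statistics to be close in total variation. Nothing is assumed about sparsity, multiplicities or spacings of the means. Theorems 2–4 give the following at once.

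**Corollary 1.** *Fix $A$, $\epsilon$ and $\alpha$, and take $k=2A+2$. Let $\Theta_0$ and $\theta$ depend on $n$ and lie in $[-A\sqrt L,A\sqrt L]^n$. If $d_n^2(\theta,\Theta_0)\ge C(A)(\log n)^2$, the compound GLRT of level $\alpha$ has power tending to one. If $d_n^2(\theta,\Theta_0)\le n^{-\epsilon}$, every invariant test of level $\alpha$ has power at most $\alpha+o(1)$.*

Some restriction on the means is necessary in Theorem 4.

**Proposition 1.** *For large $n$ there are $\theta,\vartheta\in\mathbb R^n$ such that $d_n^2(\theta,\vartheta)\le1/n$ and $\int|p_\theta-p_\vartheta|\to2$.*

Two facts about the Wasserstein distance enter the proofs.

**Lemma 3.** *If $Y\sim N(\theta,\sigma^2I_n)$ and $0<\sigma\le1$, then*

$$nEW_2^2\big(G_Y,G_\theta*N(0,\sigma^2)\big)\le C\sigma k(\theta)\sqrt L.\tag{3.4}$$

*Consequently, if $k(\theta)\le k$ and $d^2\ge Ck\sqrt L$, the test $\psi=I\{\sqrt nW_2(G_X,f_\theta)\le d/2\}$ satisfies*

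$$E_\theta(1-\psi)\le e^{-d^2/32},\qquad E_\vartheta\psi\le e^{-d^2/32}\tag{3.5}$$

*for all $\vartheta$ with $k(\vartheta)\le k$ and $d_n(\theta,\vartheta)\ge d$.*

**Lemma 4.** *Let $\nu_\theta=1+nf_\theta$. For all real $x$ and $h$,*

$$\nu_\theta(x+h)\le2\exp\big(|h|\sqrt{2L}+h^2/2\big)\nu_\theta(x).\tag{3.6}$$

*If $B=(A+3)\sqrt L$, $d=d_n(\theta,\vartheta)$ and $D_1(x)=\sum_j\{\Phi(x-\theta_j)-\Phi(x-\vartheta_j)\}$, then*

$$\int_{-B}^B|D_1|\nu_\theta^{-1/2}\le C(A)\sqrt L\,(d+d^2).\tag{3.7}$$

By (3.4), a minimum Wasserstein distance test also reaches the detectable side of Corollary 1. The likelihood ratio supplies the additional guarantee in Theorem 2(ii).

### 3.3. Testing the number of nonzero means

Fix $0<\beta<1$, $r>\beta$, $0<\gamma<1-\beta$ and $A\ge\sqrt{2r}$. Use the calibration

$$s=\lfloor n^{1-\beta}\rfloor,\qquad m=\lceil n^\gamma\rceil,\qquad\mu=\sqrt{2r\log n}.$$

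Let $\Theta_0$ consist of the vectors in $[-A\sqrt L,A\sqrt L]^n$ with at most $s$ nonzero coordinates. Let $\theta$ have $s+m$ coordinates equal to $\mu$ and the others zero. Cai, Jin, and Low (2007) studied the corresponding estimation problem for i.i.d. means, and Carpentier and Verzelen (2019) found minimax Euclidean separation rates for testing sparsity. Define

$$\gamma^*(\beta,r)=\frac{1-\beta}2-\frac{(r-\beta)^2}{8r}.\tag{3.8}$$

**Theorem 5.** *In this setting, fix $\alpha$ and take $k=2A+2$.*

(i) *If $\gamma>\gamma^*(\beta,r)$, the power of the compound GLRT tends to one.*

(ii) *If $\gamma<\gamma^*(\beta,r)$, every invariant test of level $\alpha$ has power at most $\alpha+o(1)$.*

(iii) *If $\gamma<(1-\beta)/2$, then under $P_\theta$,*

$$\Lambda_n\le\ell(\hat G)-\ell(G_\theta)+o_P(1)=O_P\big((\log n)^2\big).$$

For $\gamma^*<\gamma<(1-\beta)/2$, the false null is therefore rejected by the compound test. The ordinary GLRT statistic carries asymptotically no more evidence against it than against the true vector.

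### 3.4. The GMLE in Wasserstein distance

Zhang (2009) established Hellinger rates for the GMLE. The same estimator is accurate in the distance (3.3).

**Theorem 6.** *For every $\theta\in\mathbb R^n$,*

$$P_\theta\big\{nW_2^2(f_{\hat G},f_\theta)>Ck(\theta)(\log n)^2\big\}\le2/n.$$

It matters here that the target is defined by the realized means. With i.i.d. means from a sub-Gaussian prior, even their smoothed empirical distribution can converge in $W_2$ at a polynomially slower rate (Block et al. (2022)).

## 4. Conclusion

For deterministic means, the numerator of the GLRT can be kept, but its denominator and its metric have to be changed. With these changes, one test attains the detection boundary for all invariant hypotheses about means of size $O(\sqrt{\log n})$.

Our results locate that boundary up to a factor $n^{o(1)}$. They do not describe the power when $d_n^2$ is of constant order, and the constants in the proofs are not meant for numerical calibration. For a null consisting of the permutations of one vector, the statistic requires one GMLE and one matrix scaling, and its critical value can be simulated. We have not studied its computation for general $\Theta_0$. Proposition 1 leaves open the correct criterion for widely spread means.

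## 5. Proofs

We use the following standard facts.

- Mills' inequality: $\Phi(-|z|)\le2\varphi(z)$.
- Gaussian concentration: a $b$-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{F-EF}\le e^{b^2/2}$ and $P\{F-EF\ge by\}\le e^{-y^2/2}$ for $y>0$.
- $W_2^2$ is jointly convex, and $nW_2^2(G_x,G_y)=|x^\uparrow-y^\uparrow|^2\le|x-y|^2$.
- $W_p^p(F,H)\le2^{p-1}\int|y-y_0|^p\,d|F-H|(y)$ for $p=1,2$ and any $y_0$ (Villani (2009, Theorem 6.15)).

If $F$ has density $f$, Theorem 1 of Peyre (2018) gives on the line, with $0/0=0$,

$$W_2^2(F,H)\le4\int\frac{\{F(y)-H(y)\}^2}{f(y)}dy.\tag{5.1}$$

**Proof of Lemma 1.** Assume that $x$ and $\theta$ are sorted. Number the cells occupied by $x$ from left to right, and do the same for $\theta$. Let $a_s$ and $b_s$ be the numbers of the cells containing $x_s$ and $\theta_s$. They depend only on the patterns. Call a pair $(a,b)$ *bad* if, for some $s$,

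$$a\le a_s-3,\ b\ge b_s+3\qquad\text{or}\qquad a\ge a_s+3,\ b\le b_s-3,$$

and *good* otherwise.

Suppose that $(a_i,b_{\pi(i)})$ is bad in the first way; the second is symmetric. By the pigeonhole principle there is $i'\ge s$ with $\pi(i')\le s$. Both $x_{i'}-x_i$ and $\theta_{\pi(i)}-\theta_{\pi(i')}$ are at least $2\sqrt L$. Exchanging $\pi(i)$ and $\pi(i')$ multiplies the summand in (2.1) by the exponential of their product, which is at least $n^4$. Each permutation is one transposition away from fewer than $n^2$ others. Hence the permutations that use a bad pair carry at most a fraction $n^{-2}$ of the sum.

Next consider $(a,b)$ and $(a+j,b-j)$ with $j\ge6$, and choose $s$ with $a_s=a+3$. If $b_s\le b-3$ the first pair is bad, and otherwise the second is. So each value of $a+b$ has at most six good pairs, and there are at most $6K$ good pairs in all.

On a good pair of cells with centers $y_0$ and $u_0$, write $\varphi(y-u)=g(y)h(u)e^z$, where $z=(y-y_0)(u-u_0)$ and $|z|\le L/4$. Replace $e^z$ by the first $\lceil3L\rceil$ terms of its series. The relative error is at most $e^{L/2}(e/12)^{3L}\le1/n$. This defines $\tilde\varphi$ on good pairs, and we set it to zero elsewhere. Then $J\le6K\lceil3L\rceil\le24KL$, and $\tilde p_\theta/p_\theta$ lies between $(1-1/n)^n(1-n^{-2})\ge1/8$ and $(1+1/n)^n\le e$. ∎

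**Proof of Theorem 1.** By Sinkhorn (1964), there are positive $a_i,b_j$ such that $\Pi_{ij}=a_i\varphi(x_i-\theta_j)b_j$ is doubly stochastic. The column constraints show that $b_j$ depends on $j$ only through $\theta_j$. Jensen's inequality gives $\sum_i\log\sum_j\Pi_{ij}e^{v_j}\ge\sum_jv_j$ for all $v$. So the infimum in (2.3) is attained at $w(\theta_j)=\log b_j$, and

$$p_\theta(x)=e^{\ell^c(G_\theta)}\frac{n^n}{n!}\operatorname{per}\Pi.$$

The lower bound follows from van der Waerden's inequality $\operatorname{per}\Pi\ge n!/n^n$ (Egorychev (1981); Falikman (1981)).

Let $\tilde\Pi_{ij}=a_i\tilde\varphi(x_i,\theta_j)b_j$, so that $\operatorname{per}\Pi\le8\operatorname{per}\tilde\Pi$. The matrix $\tilde\Pi$ has rank at most $J$. It is nonnegative with row and column sums at most $1+1/n$, so its operator norm is at most $1+1/n$. Thus $\tilde\Pi=UV^\top$ for real $n\times J$ matrices with squared operator norms at most $1+1/n$.

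We now use the complex normal representation of a permanent, as do Han and Niles-Weed (2024). If $\zeta$ is standard complex normal in $\mathbb C^J$, Wick's formula and the arithmetic-geometric mean inequality give

$$\operatorname{per}\tilde\Pi=E\prod_i(U\zeta)_i\overline{(V\zeta)_i}\le e\,n^{-n}E|\zeta|^{2n}=e\,\frac{n!}{n^n}\binom{n+J-1}n.$$

The binomial coefficient is at most $(n+1)^J$, which proves the upper bound. ∎

**Proof of Lemma 2.** There are at most $(n+1)^{2K}$ pairs of patterns. Fix one, and consider the $x$ and the $\theta\in\Theta$ with these patterns. Each function $\tilde p_\theta$ of Lemma 1 is a linear combination of the at most $(n+1)^J$ functions

$$\sum_\pi\prod_ig_{l_{\pi(i)}}(x_i),\qquad l_1\le\dots\le l_n,$$

and the coefficient vectors form a bounded set.

From this set choose a basis of its span whose absolute determinant is at least half the supremum. This is an approximate barycentric spanner (Awerbuch and Kleinberg (2008)). By Cramer's rule, every coefficient vector has coordinates in $[-2,2]$ in this basis. If $\theta^1,\theta^2,\ldots$ correspond to the basis, the nonnegativity of $\tilde p$ yields

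$$p_\theta\le8\tilde p_\theta\le16\sum_l\tilde p_{\theta^l}\le16e\sum_lp_{\theta^l}.$$

Take the union of these finite sets over all pairs of patterns. ∎

**Proof of Theorem 2.** (i) Let $R=\sqrt{2\log(4n/\alpha)}$. Let $\mathcal E$ be the symmetric set of $x$ whose coordinates are all within $R$ of $\{\vartheta_1,\ldots,\vartheta_n\}$. Then $P_\vartheta(\mathcal E^c)\le\alpha/2$. Let $S$ be the union of the cells within $R+1$ of $\{\vartheta_1,\ldots,\vartheta_n\}$. Their number $K$ satisfies $KL^2\le C\Delta$.

For $x\in\mathcal E$, the GMLE is supported on $S$. By Lemma 2 with $\Theta=S^n$,

$$e^{\ell(\hat G)}=\int p_\theta(x)\,d\hat G^n(\theta)\le44\sum_{\theta\in\Theta^*}p_\theta(x).$$

Theorem 1 gives $e^{\Lambda_n^c}p_\vartheta\le e^{\ell(\hat G)+C\Delta}$ on $\mathcal E$. Integrating, $E_\vartheta e^{\Lambda_n^c}I_{\mathcal E}\le e^{C_0\Delta}/2$ for a large $C_0$. Markov's inequality proves (i).

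(ii) Now define $\mathcal E$ around $\theta$, with $R=2\sqrt{\log(2n)}$. Then $P_\theta(\mathcal E^c)\le1/(2n)$, and $\mathcal E\subset S_0^n$ for a union $S_0$ of at most $Ck$ cells. If $x\in\mathcal E$ and $\Lambda_n^c\le q$, some $\vartheta\in\Theta_0$ has $\ell^c(G_\vartheta)\ge\ell(\hat G)-q-1$. By Theorem 1,

$$\log p_\theta(x)-C\Delta\le\ell(\hat G)\le\log p_\vartheta(x)+q+1.\tag{5.2}$$

We next locate $\vartheta$. We have $\ell(\hat G)\ge\ell(G_x)\ge n\log\{\varphi(0)/n\}$. If a coordinate of $\vartheta$ is at distance $T$ from the nearest $x_i$, then $p_\vartheta(x)\le\varphi(0)^ne^{-T^2/2}$. So (5.2) forces $T^2\le2(nL+q+1)$. The coordinates of $\vartheta$ therefore lie in a nonrandom family of $N$ cells, where

$$\log(N+1)\le C\big[L+\log\{1+\log(1/\alpha)\}\big]\le C\Delta/k.$$

There are at most $(N+1)^k\le e^{C\Delta}$ choices for the cells occupied by $\vartheta$. For each choice, let $S$ be the union of these cells with $S_0$, and apply Lemma 2 to $\Theta_0\cap S^n$. With (5.2), this gives

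$$E_\theta\psi I_{\mathcal E}I\{\Lambda_n^c\le q\}\le e^{q+C\Delta}\sup_{\vartheta\in\Theta_0}E_\vartheta\psi\le e^{(C_0+C-C_1)\Delta}.$$

Since $\Delta\ge L^2$, the right side is at most $1/(2n)$ for a large $C_1$. ∎

**Proof of Lemma 3.** Write $Y=\theta+\sigma Z$ and $R=2\sqrt L$. Whenever $|Z_i|>R$, replace $Z_i$ by an independent draw from the normal law conditioned on $[-R,R]$. This moves each of the two distributions in (3.4) by at most $C\sigma^2/n$ in expected squared Wasserstein distance.

After the replacement, let $F=EG_Y$ and let $f$ be its density. Mills' inequality gives $n\operatorname{Var}G_Y(y)\le C\sigma f(y)$, and $\{f>0\}$ has length at most $5k(\theta)\sqrt L$. So (3.4) follows from (5.1).

The statistic $\sqrt nW_2(G_X,f_\theta)$ is 1-Lipschitz in $X$. By (3.4), its mean under $P_\theta$ is at most $d/4$. Gaussian concentration gives the first bound in (3.5). The second follows in the same way, because $\psi=1$ implies $\sqrt nW_2(G_X,f_\vartheta)\ge d/2$. ∎

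**Proof of Theorem 3.** Take $d^2=C_2q$ in Lemma 3. For a large $C_2$, $e^{-d^2/32}\le\min(\alpha e^{-C_1\Delta},1/n)$. Apply Theorem 2(ii) to the resulting test. ∎

**Proof of Lemma 4.** The terms of $nf_\theta(x+h)$ with $|x+h-\theta_j|>\sqrt{2L}$ sum to less than one. For the others, $\varphi(x+h-\theta_j)/\varphi(x-\theta_j)\le\exp(|h|\sqrt{2L}+h^2/2)$. This proves (3.6).

Let $Q_\theta,Q_\vartheta$ be the quantile functions of $f_\theta,f_\vartheta$, and put $b=|Q_\theta-Q_\vartheta|$, so that $n\int_0^1b^2=d^2$. The left side of (3.7) equals $n\int_0^1J(v)dv$, where $J(v)$ is the integral of $\nu_\theta^{-1/2}I_{[-B,B]}$ between $Q_\theta(v)$ and $Q_\vartheta(v)$. If $b>L^{-1/2}$, then $J\le b\le\sqrt Lb^2$. Otherwise (3.6) gives

$$J\le Cb\,\nu_\theta(Q_\theta)^{-1/2}I\{|Q_\theta|\le B+1\}.$$

Since $n\int_0^1I\{|Q_\theta|\le B+1\}/\nu_\theta(Q_\theta)\le2B+2$, the Cauchy-Schwarz inequality yields (3.7). ∎

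**Proof of Theorem 4.** Here constants may depend on $A$ and $\epsilon$. We may assume that $\epsilon\le1$ and that $n$ is large. Set

$$\tau=L^{-2/3},\quad t=1-L^{-1},\quad\eta=\exp(-L^{1/10}),\quad\delta=\exp(-L^{1/7}),\quad B=(A+3)\sqrt L.$$

We add the noise in three parts, with variances $\tau$, $t-\tau$ and $1-t$. Steps 1–3 compare the marginal laws of the order statistics after the first part. Step 4 makes these order statistics independent. Step 5 couples the two sorted samples after the second part, and the last part converts this coupling into a total variation bound.

Let $\varphi_v$ be the $N(0,v)$ density, and define

$$D=n(G_\theta-G_\vartheta),\quad D_v=\varphi_v*D,\quad\rho_v(x)=\sum_j\{\varphi_v(x-\theta_j)+\varphi_v(x-\vartheta_j)\},\quad\nu=\nu_\theta+\nu_\vartheta.$$

Here $D$ is a difference of distribution functions, so $D_1$ agrees with Lemma 4. Each $D_v$ is entire, and $|D_1(x+iy)|\le ne^{y^2/2}$. The function $\nu$ satisfies (3.6). Separating the means within $2\sqrt L$ of $x$ from the others shows that $1+\rho_t\asymp\nu$. In this proof a hat denotes the Fourier transform.

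*Step 1: Analytic continuation.* We claim that, for some $c_1>0$,

$$|D_t(x+iy)|\le n^{-\epsilon/4}\sqrt{\nu(x)},\qquad x\in\mathbb R,\ |y|\le c_1\sqrt L.\tag{5.3}$$

By (3.7), and the bound $|D_1(x)|\le n\Phi(A\sqrt L-|x|)$ for $|x|>B$, we have $\int|D_1|\nu^{-1/2}\le C\sqrt Ln^{-\epsilon/2}$. Fix $x$, and put $\lambda=\epsilon/8$ and $H(h)=D_1(x+h)e^{-h^2/(2\lambda)}$. By (3.6),

$$\sqrt{\nu(x+h)}\,e^{-h^2/(2\lambda)}\le n^{\epsilon/16}\sqrt{2\nu(x)}.$$

This bounds $\int|H|$. Also, $H$ is a signed mixture of normal densities of variance $\lambda/(1+\lambda)$, with total mass at most $n\sqrt{2\pi\lambda}\le n$ in absolute value. Hence

$$|\hat H(\xi)|\le\min\big\{n^{-3\epsilon/8}\sqrt{\nu(x)},\ ne^{-\lambda\xi^2/4}\big\}.$$

Use the first bound for $|\xi|\le4\sqrt{L/\lambda}$ and the second elsewhere. For a small $c_1$ and $|y|\le2c_1\sqrt L$, Fourier inversion gives

$$|D_1(x+iy)|\le|H(iy)|\le\int|\hat H(\xi)|e^{|\xi y|}d\xi\le C\sqrt L\,n^{-5\epsilon/16}\sqrt{\nu(x)}.$$

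Finally, $D_t(z)=ED_1(z+iZ/\sqrt L)$ for a standard normal $Z$. When $|\operatorname{Im}z|\le c_1\sqrt L$, the event $|Z|>c_1L$ contributes at most $1/n$. This proves (5.3).

*Step 2: Local deconvolution.* Fix $x$ and write $\kappa(u)=\varphi_{t-\tau}(x-u)$. Suppose that $\chi$ is analytic on the strip $|\operatorname{Im}a|\le\sqrt\tau/2$ and satisfies $|\chi(a)|\le5\varphi_\tau(u-\operatorname{Re}a)$ there. We claim that

$$\kappa(u)\Big|\int\chi D\Big|\le\delta^2\nu(x).\tag{5.4}$$

Let $g(a)=\varphi_t(x-a)D(a)$. The difference $|D(a)-D(x)|$ is at most the number of coordinates of $\theta$ and $\vartheta$ between $a$ and $x$. Mills' inequality therefore gives

$$\int\varphi_t(x-a)|D(a)-D(x)|da\le C\rho_t(x).$$

It follows that $|D(x)|\le|D_t(x)|+C\rho_t(x)$, and then that $\int|g|\le C\nu(x)$. Moreover, by (5.3),

$$|\hat g(\xi)|=e^{-t\xi^2/2}|D_t(x+it\xi)|\le n^{-\epsilon/4}\nu(x),\qquad|\xi|\le c_1\sqrt L.$$

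Let $\chi_1(a)=\chi(a)/\varphi_t(x-a)$. Along each horizontal line in the strip, its absolute integral is at most

$$5\int\frac{\varphi_\tau(u-a)}{\varphi_t(x-a)}da=\frac{5t}{(t-\tau)\kappa(u)}.$$

A shift of contour gives $|\hat\chi_1(\xi)|\le Ce^{-\sqrt\tau|\xi|/2}/\kappa(u)$. By Parseval's identity,

$$\kappa(u)\Big|\int\chi_1g\Big|\le C\tau^{-1/2}\big(n^{-\epsilon/4}+e^{-c_1\sqrt{\tau L}/2}\big)\nu(x).$$

Since $\sqrt{\tau L}=L^{1/6}$, this proves (5.4).

*Step 3: Counting variables.* A superscript $\circ$ marks an object defined with $\vartheta$ in place of $\theta$. For a standard normal vector $Z$, let

$$N_u=\#\{j\colon\theta_j+\sqrt\tau Z_j\le u\},\qquad\omega(u)=\sum_{j=1}^n\big|P\{N_u\ge j\}-P\{N_u^\circ\ge j\}\big|.$$

Thus $\omega(u)$ is the $W_1$ distance between the laws of $N_u$ and $N_u^\circ$. We claim that

$$\int\kappa(u)\omega(u)du\le C\sqrt L\,\eta\,\nu(x).\tag{5.5}$$

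For $|u|>B$, $\omega(u)\le2n\Phi(-3\sqrt L)\le\eta$. For $|u|\le B$, put $V=\operatorname{Var}N_u+\operatorname{Var}N_u^\circ$. Then

$$EN_u-EN_u^\circ=D_\tau(u),\qquad V\le C\rho_\tau(u),\qquad\omega(u)\le|D_\tau(u)|+\sqrt V.$$

By (5.4) with $\chi=\varphi_\tau(u-\cdot)$, we have $\kappa(u)|D_\tau(u)|\le\delta^2\nu(x)$. If $V\ge\eta^{-2}$, then $\sqrt V\le C\eta\rho_\tau(u)$, and $\int\kappa\rho_\tau=\rho_t(x)$. If $V<\eta^{-2}$ and $\kappa(u)\le\eta^2\nu(x)$, then $\kappa(u)\sqrt V\le\eta\nu(x)$. So (5.5) follows if we show that $\omega(u)\le C\eta$ whenever

$$V<\eta^{-2},\qquad\kappa(u)>\eta^2\nu(x).\tag{5.6}$$

Assume (5.6), which implies $|D_\tau(u)|\le1$. Let $\phi$ be the characteristic function of $N_u$. For $|s|\le\pi/2$, we have $\phi(s)=\exp\sum_jh(\theta_j)$, where

$$h(a)=\log\big\{1+(e^{is}-1)\Phi\big((u-a)/\sqrt\tau\big)\big\}.$$

For real $a$, the expression in braces lies on the chord from $1$ to $e^{is}$ and has modulus at least $2^{-1/2}$. On the strip of Step 2, its modulus is at least $2^{-1/2}\{1-\varphi(0)e^{1/8}\}>1/3$. Hence (5.4) applies to $\chi=h'$, and

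$$\Big|\sum_jh(\theta_j)-\sum_jh(\vartheta_j)\Big|=\Big|\int h'D\Big|\le\delta^2\eta^{-2}\le\delta/2.$$

Therefore $|\phi-\phi^\circ|\le\delta$ on $[-\pi/2,\pi/2]$. We extend this to

$$|\phi(s)-\phi^\circ(s)|\le3\exp(-L^{1/8}/2),\qquad|s|\le\pi.\tag{5.7}$$

Suppose first that $V\ge L^{1/8}$. With $p_j=\Phi((u-\theta_j)/\sqrt\tau)$,

$$|\phi(s)|^2=\prod_j\{1-2p_j(1-p_j)(1-\cos s)\}.$$

So $|\phi|$ and $|\phi^\circ|$ decrease on $[0,\pi]$. At $s=\pi/2$, one of them is at most $e^{-V/2}$ and the other is at most $e^{-V/2}+\delta$. This gives (5.7).

Suppose next that $V<L^{1/8}$. The entire function $e^{-isEN_u}\{\phi(s)-\phi^\circ(s)\}$ is bounded by $4e^V$ on $|\operatorname{Im}s|\le1$, because $e^y\le1+y+y^2$ for $|y|\le1$. Consider this strip slit along $[-\pi/2,\pi/2]$. Seen from the rest of $[-\pi,\pi]$, the slit has harmonic measure at least a universal $c_2>0$. The two-constants theorem (Ransford (1995, Section 4.3)) gives $|\phi-\phi^\circ|\le4e^V\delta^{c_2}$ there, and (5.7) follows again.

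By Fourier inversion, the right side of (5.7) also bounds $|P\{N_u=j\}-P\{N_u^\circ=j\}|$. Splitting the next sum at $|j-EN_u|=T=\eta^{-3}$, we get

$$\omega(u)\le\sum_j|j-EN_u|\,\big|P\{N_u=j\}-P\{N_u^\circ=j\}\big|\le9T^2e^{-L^{1/8}/2}+\frac{V+1}T\le C\eta.$$

This proves (5.5).

*Step 4: Decoupling the order statistics.* Let $Y=(\theta+\sqrt\tau Z)^\uparrow$. Form $Y^*$ by taking its $j$-th coordinate from the $j$-th of $n$ independent copies of $Y$. Both vectors are $\sqrt\tau$-Lipschitz functions of a standard normal vector, and they have the same coordinate means and variances.

Let $\zeta$ be either $Y-EY$ or $Y^*-EY$. If $Y'$ is an independent copy of $Y$, then (3.4) and the triangle inequality give

$$E|\zeta|^2=\tfrac12nEW_2^2(G_Y,G_{Y'})\le C\sqrt{\tau L}.$$

Add independent $N(0,(1-\tau)I_n)$ noise to $\zeta$. The $\chi^2$ divergence of the result from the noise alone is $E\exp\{\langle\zeta,\zeta'\rangle/(1-\tau)\}-1$, where $\zeta'$ is an independent copy of $\zeta$. Apply Gaussian concentration first to $\langle\zeta,\zeta'\rangle$ given $\zeta$, and then to $|\zeta|$:

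$$E\exp\Big\{\frac{\langle\zeta,\zeta'\rangle}{1-\tau}\Big\}\le Ee^{\tau|\zeta|^2}\le\frac{\exp(2\tau E|\zeta|^2)}{1-4\tau^2}\le1+CL^{-1/2}.$$

After this noise is added, $Y$ and $Y^*$ are thus within $CL^{-1/4}$ of the same normal law in total variation.

Let $Z',Z''$ be further independent standard normal vectors, and put $U=Y^*+\sqrt{t-\tau}Z'$. The vector $(Y+\sqrt{1-\tau}Z')^\uparrow$ has the law of $X^\uparrow$ under $P_\theta$. Hence that law is within $CL^{-1/4}$ of the law of

$$\big(U^\uparrow+Z''/\sqrt L\big)^\uparrow.\tag{5.8}$$

The same holds for $\vartheta$ and $U^\circ$.

The coordinates of $U$ are independent, with distribution functions

$$F_j(x)=\int\varphi_{t-\tau}(x-u)P\{N_u\ge j\}du.$$

So $\sum_j(F_j-F_j^\circ)=D_t$, the derivative of $\sum_j(F_j+F_j^\circ)$ is $\rho_t$, and (5.5) bounds $\sum_j|F_j(x)-F_j^\circ(x)|$.

*Step 5: Coupling.* Couple $U_j$ and $U_j^\circ$ through a common uniform variable, independently over $j$. Let

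$$S(x)=\sum_j\big(I\{U_j\le x\}-I\{U_j^\circ\le x\}\big).$$

Its $j$-th term is nonzero with probability $|F_j(x)-F_j^\circ(x)|$. By (5.3) and (5.5),

$$ES(x)^2\le C\sqrt L\,\eta\,\nu(x).\tag{5.9}$$

Consider the $n$ intervals, closed on the left and open on the right, that join corresponding order statistics of $U$ and $U^\circ$. Exactly $|S(x)|$ of them contain $x$. If $l(x)$ is the greatest length among these, then

$$|U^\uparrow-U^{\circ\uparrow}|^2\le\int|S(x)|\,l(x)dx.$$

Let $\Omega$ be the event that all $2n$ points lie in $[-B,B]$. Then $P(\Omega^c)\le\int_{|x|>B}\rho_t\le1/n$, and $l\le2B$ on $\Omega$.

Fix $|x|\le B$ and put $h=\eta^{-1/4}\nu(x)^{-1/2}$. If $h>L^{-1/2}$, then $\nu(x)<L\eta^{-1/2}$, and (5.9) gives

$$E|S(x)|\,l(x)I_\Omega\le CL^{5/4}\eta^{1/4}.\tag{5.10}$$

Suppose that $h\le L^{-1/2}$, so that $\nu(x)\ge L\eta^{-1/2}$. Let $M_+$ and $M_-$ count those of the $2n$ points that lie in $(x,x+h]$ and $(x-h,x]$. By (3.6) and $1+\rho_t\asymp\nu$, we have $EM_\pm\ge4b$, where $b=c\eta^{-1/4}\sqrt{\nu(x)}$.

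If $l(x)>2h$, one of the intervals covers $[x,x+h]$ or $[x-h,x]$. Say that $U_j^\uparrow\le x$ and $U_j^{\circ\uparrow}>x+h$; the other cases are symmetric. Then $(x,x+h]$ contains fewer than $S(x)$ points of $U^\circ$ and fewer than $S(x+h)$ points of $U$. Thus $l(x)>2h$ implies, for one choice of sign,

$$M_\pm\le|S(x)|+|S(x\pm h)|.$$

Each variable here is a sum of independent bounded terms. By (3.6), (5.9) and Bernstein's inequality, the events $M_\pm\le2b$, $|S(x)|\ge b$ and $|S(x\pm h)|\ge b$ each have probability at most $2\exp(-c\eta^{-1/4})$. Hence $P\{l(x)>2h\}\le n^{-2}$. The left side of (5.10) is then at most $2hE|S(x)|+2B/n$, so (5.10) holds in this case too.

Integrating (5.10) gives $E|U^\uparrow-U^{\circ\uparrow}|^2I_\Omega\le CL^{7/4}\eta^{1/4}$. The total variation distance between $N(a,I_n/L)$ and $N(a',I_n/L)$ is at most $\sqrt L|a-a'|$. The law of (5.8) is therefore within $CL^2\eta^{1/8}+1/n$ of its counterpart for $\vartheta$. Since $p_\theta$ and $p_\vartheta$ are symmetric, their total variation distance equals that between the two laws of $X^\uparrow$. With Step 4, this completes the proof. ∎

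**Proof of Proposition 1.** Let $m=\lceil5L/\log L\rceil$, so that $m!=n^{5+o(1)}$. Let $a,b\in[-1,1]^m$ list the zeros of $T_m-1/2$ and $T_m+1/2$, where $T_m$ is the Chebyshev polynomial. Their power sums agree up to order $m-1$, and the products of their coordinates differ by $2^{1-m}$. The Hermite expansion gives

$$\int(f_a-f_b)^2/\varphi\le\sum_{j\ge m}4/j!.$$

By the Cauchy-Schwarz inequality, $W_2^2(f_a,f_b)\le2\int y^2|f_a-f_b|\le n^{-5/2+o(1)}$.

Let $\theta$ consist of the translates of $a$ by $n,2n,\ldots,Kn$, where $K=\lfloor n/m\rfloor$, padded with zeros. Define $\vartheta$ in the same way from $b$. By convexity, $d_n^2(\theta,\vartheta)\le1/n$ for large $n$.

With probability tending to one, rounding to the nearest multiple of $n$ identifies the groups from the unordered data. Multiply the centered observations within each group, and add the $K$ products. The means of this statistic under the two hypotheses differ by $K2^{1-m}$, and its variance is at most $K2^m$. Since $K8^{-m}\to\infty$, Chebyshev's inequality provides a consistent invariant test. ∎

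**Proof of Theorem 5.** Constants may depend on the fixed parameters. Put $x_0=(\beta+r)\sqrt{L/(2r)}$ and $V=n^{2\gamma^*}$. Then $x_0$ and $\mu-x_0$ are positive multiples of $\sqrt L$, and

$$n\varphi(x_0)\asymp s\varphi(\mu-x_0)\asymp V.$$

(i) Let $h$ equal one on $[x_0,2\mu-x_0]$ and fall linearly to zero over a distance $L^{-1/2}$ on each side. The function $H=\varphi*h$ is maximal at $\mu$, and $H(\mu)-H(0)\to1$. For every $\vartheta\in\Theta_0$ and large $n$,

$$m/2\le\sum_jH(\theta_j)-\sum_jH(\vartheta_j)=-\int h'D_1.$$

On the support of $h'$ we have $\nu_\theta\le C(1+V)$. Apply (3.7) with $2A$ in place of $A$. With $d=d_n(\theta,\vartheta)$, it gives

$$m\le CL\sqrt{1+V}\,(d+d^2).$$

Since $\gamma>\max(\gamma^*,0)$, $d_n(\theta,\Theta_0)$ exceeds a positive power of $n$, and Theorem 3 applies.

(ii) Obtain $\vartheta\in\Theta_0$ by setting $m$ of the nonzero coordinates of $\theta$ to zero. Then $|D_1(x)|=m\{\Phi(x)-\Phi(x-\mu)\}$, and $nf_\vartheta\ge cV$ on $[0,\mu]$. By (5.1), with Mills' inequality outside this interval,

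$$d_n^2(\theta,\vartheta)\le4\int\frac{D_1^2}{nf_\vartheta}\le Cm^2\Big(\frac{\sqrt L}V+\frac1s\Big).$$

This is at most a negative power of $n$, and Theorem 4 applies.

(iii) With the same $\vartheta$, let $T=\ell(G_\theta)-\ell(G_\vartheta)$, so that $\Lambda_n\le\ell(\hat G)-\ell(G_\theta)+T$. The arithmetic-geometric mean inequality gives $E_\theta e^{-T}\le1$. Since convolution does not increase the $\chi^2$ divergence, it also gives

$$E_\theta e^T\le\Big(\int\frac{f_\theta^2}{f_\vartheta}\Big)^n\le\exp\Big(\frac{m^2}s+\frac{m^2}{n-s}\Big)\to1.$$

Hence $E_\theta\cosh T\to1$ and $T=o_P(1)$. Finally, $\ell(\hat G)-\ell(G_\theta)=O_P(L^2)$ by Theorem 2(i), applied to the null consisting of the permutations of $\theta$. ∎

**Proof of Theorem 6.** Let $k=k(\theta)$ and $R=2\sqrt{\log(2n)}$. Let $S$ be the union of the at most $Ck$ cells within $R+1$ of the coordinates of $\theta$. For a large universal $C_3$, put

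$$d^2=C_3kL^2,\qquad\Theta=\{\vartheta\in S^n\colon d_n(\theta,\vartheta)\ge d\}.$$

With the test $\psi$ of Lemma 3, Lemma 2 gives

$$E_\theta\Big[\psi\,I\{X\in S^n\}\sup_{\vartheta\in\Theta}\frac{p_\vartheta(X)}{p_\theta(X)}\Big]\le\exp(CkL^2-d^2/32).$$

Now use (3.5), Markov's inequality and Theorem 1. With probability at least $1-2/n$,

$$\max_i|X_i-\theta_i|\le R,\qquad\sup_{\vartheta\in\Theta}p_\vartheta(X)\le n^{-2}e^{\ell(\hat G)}.$$

Fix such an $X$. Draw $\hat\theta_i$ independently from the posterior distributions $\varphi(X_i-u)d\hat G(u)/f_{\hat G}(X_i)$, and let $P^*,E^*$ refer to this draw. Then $\hat\theta\in S^n$. Since $\Theta$ is symmetric,

$$P^*\{\hat\theta\in\Theta\}=e^{-\ell(\hat G)}\int_\Theta p_\vartheta(X)\,d\hat G^n(\vartheta)\le n^{-2}.$$

The equality in (2.2) gives $E^*f_{\hat\theta}=f_{\hat G}$. The inequality in (2.2), at $u=X_i$, gives

$$E^*\exp\{(\hat\theta_i-X_i)^2/2\}=\varphi(0)/f_{\hat G}(X_i)\le n.$$

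Hence $E^*|\hat\theta-\theta|^4\le Cn^2L^2$. By convexity, the bound $d_n(\hat\theta,\theta)\le|\hat\theta-\theta|$ and the Cauchy-Schwarz inequality,

$$nW_2^2(f_{\hat G},f_\theta)\le E^*d_n^2(\hat\theta,\theta)\le d^2+n^{-1}\big(E^*|\hat\theta-\theta|^4\big)^{1/2}\le CkL^2.\qquad∎$$
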